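\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Excitation-Free Adaptive Dynamic Programming with Exponential Input-to-State Bounds for Unknown Saturated Systems on a Compact Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies robust optimal regulation of an unknown continuous-time control-affine system with saturated inputs and a bounded disturbance of unknown size. For this problem, the incremental adaptive dynamic programming (IADP) theorem of Li et al.\ gives ultimate boundedness under a rank condition on recorded data. We construct a single critic controller that uses only sampled states, and prove an exponential input-to-state bound that covers the learning phase and has no residual term. The plant is locally Lipschitz, its drift is differentiable at the equilibrium, and its optimal cost is at most quadratic on a compact operating region. The state must remain in this region, which is guaranteed if the region is invariant or if the initial state and the disturbance are small. The sampling rate, the input grid and the critic must be sufficiently fine for the plant. No excitation condition, initial stabilizing policy, knowledge of the input matrix, or smoothness of the value function is needed. Without disturbances, a critic with $N$ weights of scale $R$ is corrected at most $24N^2\ln(2R)$ times. The remaining undiscounted cost is then optimal up to a prescribed factor arbitrarily close to one.
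\end{abstract}

\section{Introduction}
Adaptive dynamic programming (ADP) aims to combine the model-free character of reinforcement learning with a proof of closed-loop stability. For continuous-time nonlinear systems, the typical result is uniform ultimate boundedness (UUB) of the state and the weight error under persistent excitation \cite{vl}. Input saturation is usually treated with the penalty of \cite{ak}. A UUB result does not say that the state reaches the equilibrium, even without disturbances. Moreover, the excitation that it requires conflicts with the regulation task.

Several works relax one of these limitations. Global ADP gives asymptotic stability for polynomial plants, starting from a globally stabilizing policy \cite{jj}. Value iteration dispenses with such a policy but relies on excitation \cite{bj}. A robustifying term was proposed in \cite{vmh} to remove the residual error under saturation; Osinenko et al.\ \cite{os} found an error in its analysis and gave a counterexample. The recent scheme of Vu and Doan \cite{vd} reaches a neighbourhood of the origin in fixed time. It assumes a known input matrix, informative stored data, a differentiable value function, and a trajectory that remains in a compact region. Outside ADP, Ho et al.\ \cite{ho} obtain finite mistake bounds without excitation, given a compact parametrization of the models and an oracle that designs a robust controller for each of them.

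Li et al.\ \cite{li} introduced IADP, in which time delay estimation (TDE) replaces the model by delayed measurements. Their main result \cite[Theorem 3]{li} asserts that a single critic stabilizes the nominal incremental model and that the weight error is UUB. It assumes an input matrix of full column rank, measured state derivatives, a differentiable value function, and an experience buffer of full rank. Its Lyapunov inequality contains an additive constant of at least $12m\beta^2$, for $m$ inputs with saturation level $\beta$. This constant remains when the disturbance and the approximation error vanish, and no bound on the incurred cost is given.

This paper proves a stronger conclusion for the same plant model and the same state and input penalties, using a different critic and update law. We assume that the plant is locally Lipschitz, that the drift is differentiable at the equilibrium, and that the optimal cost is at most quadratic on a compact region $\Omega$. We also require that the state stay in $\Omega$, which holds if $\Omega$ is invariant or if the initial state and the disturbance are small. For sufficiently fast sampling, a sufficiently fine input grid and a sufficiently rich critic, the contributions are as follows.
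\begin{enumerate}
\item The actual plant satisfies, from the initial time on,
\[
\|x(t)\|\le C_1\Big(e^{-\mu t}\|x(0)\|+\esssup_{\tau\le t}e^{-\mu(t-\tau)}\|d(\tau)\|\Big).
\]
The controller needs no excitation and no bound on the disturbance $d$. The approximation error of the finite critic leaves no residual.
\item The Bellman inequality that certifies stability is relaxed to a convex condition on the critic weights. When $d=0$, the number of weight corrections is $O(N^2\ln(2R))$, and afterwards the undiscounted cost is optimal up to a prescribed factor arbitrarily close to one.
\end{enumerate}
As in \cite{li}, the required sampling rate and critic size depend on the plant. We do not bound $N$ in terms of the accuracy, and our constant $C_1$ is exponential in the bound on the number of corrections.

Several ingredients are known. Exponential transformations that linearize Bellman equations appear in \cite{to,lhb}, and switching by the minimum of coupled Lyapunov functions appears in \cite{gc}. We use a negative power, whose error is relative and therefore vanishes at the origin. Relative tolerances in Bellman inequalities and their use in stability proofs follow \cite{lr,po}. Updating only when an inequality fails is Yakubovich's method \cite{ya}; see \cite{so} for disturbed linear plants and \cite{pn} for dead zones. Our update is a shallow-cut ellipsoid step \cite{gls}. Optimism as a substitute for excitation in deterministic systems is used in \cite{wv}.

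Section \ref{s2} formulates the problem and transforms it into a sampled Bellman inequality. Section \ref{s3} gives the critic, the update law and the main theorem. Section \ref{s4} contains two examples, and Section \ref{s5} concludes.

\emph{Notations.} The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. For a positive definite matrix $\Gamma$, we write $\|Y\|_\Gamma=(Y^\top\Gamma Y)^{1/2}$. The map $\operatorname{sat}$ clips each entry of a vector to $[-\beta,\beta]$.

\section{Problem formulation}\label{s2}
Consider the system
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u+d(t),\qquad x\in\R^n,\quad u\in\U=[-\beta,\beta]^m .
\end{equation}
The maps $f,g$ are unknown. The disturbance is measurable, and $\bar d=\esssup\|d\|<\infty$ is also unknown. The running cost is
\[
r(x,u)=x^\top Qx+\mathcal W(u),\qquad
\mathcal W(u)=2\sum_{j=1}^m\int_0^{u_j}\beta\tanh^{-1}(\vartheta/\beta)\,d\vartheta ,
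\]
where $Q$ is symmetric with smallest eigenvalue $q>0$. Integrating the series of $\tanh^{-1}$ gives $\mathcal W(u)=\sum_ju_j^2\,\omega(u_j/\beta)$, where $\omega$ is continuous on $[-1,1]$ and $1\le\omega\le2\ln2$. The function $\mathcal W$ is convex, and it is even in each $u_j$ and nondecreasing in $|u_j|$.

Let $\Omega$ be a compact neighbourhood of the origin. For $x\in\Omega$, let $V^*(x)$ be the infimum of $\int_0^\infty r\,dt$ over all measurable $\U$-valued inputs that keep the undisturbed solution from $x$ in $\Omega$. If $\Omega$ is invariant under all inputs, this is the usual optimal cost.

\begin{assumption}\label{a1}
The maps $f,g$ are locally Lipschitz, $f(0)=0$, and $f$ is differentiable at $0$.
\end{assumption}
\begin{assumption}\label{a2}
A constant $\Lambda$ is given such that $V^*(x)\le\Lambda\|x\|^2$ on $\Omega$.
\end{assumption}
\begin{problem}\label{p1}
Using only samples of $x$, drive \eqref{sys} exponentially to the origin, up to an error proportional to the disturbance, and learn to do so at a cost close to $V^*$.
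\end{problem}

\begin{remark}\label{nec}
A finite $\Lambda$ is necessary for any controller, model-based or not, to keep the undisturbed state in $\Omega$ with $\|x(t)\|+\|u(t)\|\le Ce^{-\mu t}\|x(0)\|$ for all $x(0)\in\Omega$. If $(Df(0),g(0))$ is stabilizable, a linear feedback gives a finite $\Lambda$ on a small ellipsoid. Suppose in addition that $\Omega$ is invariant and that each of its points can be steered asymptotically to $0$. Then finitely many inputs suffice to steer all of $\Omega$ into that ellipsoid in bounded time, so a finite $\Lambda$ exists on $\Omega$.
\end{remark}

Our conclusions concern trajectories in $\Omega$. We may therefore replace $f,g$ outside $\Omega$ by globally Lipschitz extensions with $g$ bounded. Write $F(x,u)=f(x)+g(x)u$. Fix $\kappa\ge1$ such that $\|g\|\le\kappa$ and $F(\cdot,u)$ is $\kappa$-Lipschitz for all $u\in\U$. Then $\|F(x,u)\|\le\kappa(\|x\|+\|u\|)$.

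\subsection{Incremental dynamics}
Let $L\le1/\kappa$ be the sampling period, $t_k=kL$ and $x_k=x(t_k)$. \emph{Step} $k$ is the interval $[t_k,t_{k+1}]$, and $d_k$ is the essential supremum of $\|d\|$ on it. For an integer $J\ge1$, define
\[
\A=\{i/J:\ i\in\mathbb Z,\ |i|\le J^2\}^m,\qquad K=|\A|,\qquad \pi_a(x)=\operatorname{sat}(\|x\|a).
\]
During step $k$ the input is held at $u_k=\pi_{a_k}(x_k)$ for some $a_k\in\A$, so the saturation bound is always respected. Let $F_a(x)$ be the state reached from $x$ after time $L$ with the constant input $\pi_a(x)$ and $d=0$. Put
\[
c_a(x)=L\,r(x,\pi_a(x))\ge Lq\|x\|^2,\qquad c_k=c_{a_k}(x_k).
\]
The samples satisfy
\[
x_{k+1}=F_{a_k}(x_k)+\xi_k .
\]
The error $\xi_k$ plays the role of the TDE error in \cite{li}, but it vanishes with the disturbance. The maps $F_a$ are used only in the analysis. The controller works directly with the delayed data $(x_{k-1},a_{k-1},x_k)$.

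\begin{lemma}\label{step}
Let $A_1=1+2L(\kappa+\kappa\sqrt mJ+1)$ and $\kappa_1=2\|Q\|^{1/2}\big(\kappa+(\kappa+1)/\sqrt q\big)$. Then $\|\xi_k\|\le2Ld_k$, and $\|x(t)\|\le A_1\max\{\|x_k\|,d_k\}$ during step $k$. If $d_k\le\|x_k\|$, then $\int_{t_k}^{t_{k+1}}r\,dt\le(1+\kappa_1L)^2c_k$.
\end{lemma}
\begin{proof}
Gronwall's inequality and $e^{\kappa L}-1\le2\kappa L$ give the bound on $\xi_k$, and also
\begin{equation}\label{osc}
\|x(t)-x_k\|\le2L(\kappa\|x_k\|+\kappa\|u_k\|+d_k).
\end{equation}
The second claim follows from $\|u_k\|\le\sqrt mJ\|x_k\|$. For the third, insert $q\|x_k\|^2\le r(x_k,u_k)$ and $\|u_k\|^2\le r(x_k,u_k)$ into \eqref{osc}, and use that $\sqrt{r(\cdot,u_k)}$ is $\|Q\|^{1/2}$-Lipschitz.
\end{proof}

\subsection{Problem transformation to a sampled Bellman inequality}
Fix an accuracy $\eps\in(0,1/3]$. We first show that sampling and quantization cause only a small \emph{relative} loss, uniformly down to the origin.

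\begin{lemma}\label{disc}
Under Assumptions \ref{a1} and \ref{a2}, there are $T,L_0,J_0>0$ with the following property. If $L\le L_0$, $J\ge J_0$ and $z_0\in\Omega$, then there are an integer $0\le\tau\le T/L$ and actions $a_0,\dots,a_{\tau-1}$ such that $z_{k+1}=F_{a_k}(z_k)$ satisfies
\begin{equation}\label{fin}
\sum_{k<\tau}c_{a_k}(z_k)+2\Lambda\|z_\tau\|^2\le(1+\eps)V^*(z_0).
\end{equation}
\end{lemma}
\begin{proof}
Below, $C$ denotes constants that depend only on $\kappa,Q,\Lambda,m$. An undisturbed trajectory $y$ of finite cost satisfies $\frac d{dt}\|y\|^2\ge-Cr$ and $\liminf_{t\to\infty}\|y(t)\|=0$. Hence $\sup\|y\|^2$ is at most $C$ times its cost. In particular,
\begin{equation}\label{low}
\|z_0\|^2\le CV^*(z_0).
\end{equation}

We may assume $\varrho=\|z_0\|>0$. Fix $\delta\in(0,1/2)$, and put $T=(\Lambda+1)/(q\delta^2)$ and $\delta'=\delta/(2+2T)$. Choose an input $u$ of cost at most $V^*(z_0)+\delta\varrho^2$, with trajectory $y$. Then $\sup\|y\|\le C\varrho$ and $\int_0^\infty\|u\|^2\le C\varrho^2$. By the Cauchy--Schwarz inequality, $y$ varies by at most $C\sqrt L\varrho$ on any step. The first time $t_*$ with $\|y(t_*)\|=\delta\varrho$ is at most $T$. Put $\tau=\lfloor t_*/L\rfloor$.

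Let $B\ge1$, and obtain $\tilde u$ by clipping the entries of $u$ to $[-B\varrho,B\varrho]$. Then
\[
\int_0^\infty\|u-\tilde u\|\le\frac1{B\varrho}\int_0^\infty\|u\|^2\le C\varrho/B .
\]
Let $v_k$ be the mean of $\tilde u$ on step $k$, and assume $J\ge2B/\delta$.

We choose the actions inductively so that $e_k=\|z_k-y(t_k)\|\le\delta'\varrho$. Suppose that this holds up to some $k<\tau$. Then $\delta\varrho/2\le\|z_k\|\le C\varrho$, so the entries of $v_k$ are at most $\min\{\beta,J\|z_k\|\}$ in modulus. Round them toward zero to multiples of $\|z_k\|/J$. The result has the form $u_k=\pi_{a_k}(z_k)$, and $\|u_k-v_k\|\le C\varrho/J$. Monotonicity and Jensen's inequality give
\begin{equation}\label{jensen}
L\mathcal W(u_k)\le\int_{t_k}^{t_{k+1}}\mathcal W(u)\,dt .
\end{equation}
By \eqref{osc}, and because $F$ is affine in the input,
\begin{align*}
\|z_{k+1}-z_k-LF(z_k,u_k)\|&\le CL^2B\varrho,\\
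\|y(t_{k+1})-y(t_k)-LF(y(t_k),v_k)\|&\le CL^{3/2}\varrho+\kappa\int_{t_k}^{t_{k+1}}\|u-\tilde u\| .
\end{align*}
Consequently,
\[
e_{k+1}\le(1+\kappa L)e_k+CL\varrho\big(J^{-1}+\sqrt L+LB\big)+\kappa\int_{t_k}^{t_{k+1}}\|u-\tilde u\| .
\]
Iterating from $e_0=0$ yields $e_{k+1}\le Ce^{\kappa T}(1+T)(B^{-1}+J^{-1}+\sqrt L+LB)\varrho$. Choose first $B$, and then $J_0$ and $L_0$, so that this bound and the variation of $y$ on a step are at most $\delta'\varrho$. These choices do not depend on $z_0$, and they close the induction.

We now have $\|z_k-y(t)\|\le2\delta'\varrho$ on step $k$ for every $k\le\tau$. Thus $\|z_\tau\|\le2\delta\varrho$, and $\sum_{k<\tau}Lz_k^\top Qz_k$ exceeds $\int_0^\infty y^\top Qy$ by at most $CT\delta'\varrho^2\le C\delta\varrho^2$. With \eqref{jensen}, the left side of \eqref{fin} is at most $V^*(z_0)+C\delta\varrho^2$. By \eqref{low}, a sufficiently small $\delta$ gives \eqref{fin}.
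\end{proof}

To approximate a function with small relative error near the origin, we use polar coordinates. Let $\zeta(x)=(\|x\|,x/\|x\|)$, and let $Z$ be the closure of $\zeta(\Omega\setminus\{0\})$, which is compact.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, with $L\le L_0$ and $J\ge J_0$. There is a continuous $h:Z\times\A\to(0,\infty)$ such that the functions $G_a(x)=\|x\|^2h(\zeta(x),a)$, with $G_a(0)=0$, and $G=\min_aG_a$ have the following properties.
\begin{enumerate}
\item[(a)] $G\le(1+\eps)V^*$ on $\Omega$.
\item[(b)] For every $\eta>0$ there is $\chi\ge1$ such that
\begin{equation}\label{bell}
c_a(x)+G(x^+)\le e^{\eta/3}G_a(x)
\end{equation}
whenever
\begin{equation}\label{near}
a\in\A,\quad x\in\Omega\setminus\{0\},\quad x^+\in\Omega,\quad\|x^+-F_a(x)\|\le2L\|x\|/\chi .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
For $z_0\in\R^n$, let $V_L(z_0)$ be the minimum of the left side of \eqref{fin} over $0\le\tau\le T/L$ and all action sequences. Set $G_a=c_a+V_L\circ F_a$. On $\Omega\setminus\{0\}$, Lemma \ref{disc} gives $V_L(x)\le(1+\eps)V^*(x)<2\Lambda\|x\|^2$, so a minimizer has $\tau\ge1$. Splitting off its first step shows that $G\le V_L$ on $\Omega$. This proves (a).

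For $\varrho>0$ and $y\in\R^n$, the vector $F_a(\varrho y)/\varrho$ is the value at time $L$ of the solution of
\[
\dot z=f(\varrho z)/\varrho+g(\varrho z)v,\qquad z(0)=y,\qquad v=\pi_a(\varrho y)/\varrho .
\]
By Assumption \ref{a1}, the right side extends continuously to $\varrho=0$, with value $Df(0)z+g(0)\|y\|a$. It is $\kappa$-Lipschitz in $z$. Hence $F_a(\varrho y)/\varrho$ extends continuously to $(\varrho,y)\in[0,\infty)\times\R^n$. So does
\[
c_a(\varrho y)/\varrho^2=L\Big(y^\top Qy+\sum_jv_j^2\,\omega(\varrho v_j/\beta)\Big).
\]
The function $H(\varrho,y)=V_L(\varrho y)/\varrho^2$ is built from these maps and $\|y\|^2$ by finitely many compositions, sums and minima. It therefore extends continuously, and so does $G_a(\varrho y)/\varrho^2$. The restriction of the latter to $Z$ is $h(\cdot,a)$, and $h\ge Lq$.

Under \eqref{near}, the points $x^+/\|x\|$ and $F_a(x)/\|x\|$ lie in the ball of radius $A_1+2L$ and are at most $2L/\chi$ apart. By uniform continuity of $H$ on compact sets, a sufficiently large $\chi$ gives
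\[
V_L(x^+)-V_L(F_a(x))\le\tfrac\eta3Lq\|x\|^2\le\tfrac\eta3G_a(x).
\]
Since $G(x^+)\le V_L(x^+)$, inequality \eqref{bell} follows.
\end{proof}

\section{Approximate optimal solution}\label{s3}
By Theorem \ref{t1}, we may approach Problem \ref{p1} by learning a solution of an inequality like \eqref{bell}. If $G_a$ is parametrized linearly, the minimum on the left makes this a nonconvex task. We instead parametrize $G_a^{-p}$ linearly and replace the resulting maximum by a sum.

\subsection{Value function approximation}
Take $J\ge J_0$ and $L\le\min\{L_0,\,1/\kappa,\,\eps/(3\kappa_1),\,\Lambda/q\}$. Define $\eta>0$ by
\begin{equation}\label{eta}
4\Lambda(e^{2\eta}-1)=\frac{\eps}{1+\eps}Lq .
\end{equation}
Then $e^\eta\le1+\eps$ and $(1+\kappa_1L)^2\le1+\eps$. The critic is specified by features $\phi(x,a)\in\R^N$ with $\|\phi\|\le1$, a scale $R\ge1$, and an integer
\begin{equation}\label{pp}
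p\ge\eta^{-1}\ln\max\{3K,\,4N+1\}.
\end{equation}
For $x\in\Omega\setminus\{0\}$, let $\Phi_a(x)=\|x\|^{-2p}\phi(x,a)$ and $\Phi_\Sigma=\sum_a\Phi_a$. When $W^\top\Phi_a(x)>0$ for all $a$, define
\[
G_a(x;W)=\big(W^\top\Phi_a(x)\big)^{-1/p},\qquad G(x;W)=\min_aG_a(x;W),\qquad S(x;W)=\big(W^\top\Phi_\Sigma(x)\big)^{-1/p}.
\]
All three are set to zero at $x=0$. Comparing a sum with its largest term gives
\begin{equation}\label{soft}
S(x;W)\le G(x;W)\le K^{1/p}S(x;W).
\end{equation}

\begin{definition}[Admissible weight]
A vector $W^*$ is admissible, with constant $\chi\ge1$, if for all $x\in\Omega\setminus\{0\}$ and $a\in\A$:
\begin{enumerate}
\item[(W1)] $\|W^*\|\le R$ and $W^{*\top}\phi(x,a)\ge1/R$;
\item[(W2)] $G(x;W^*)\le2\Lambda\|x\|^2$;
\item[(W3)] $c_a(x)+G(x^+;W^*)\le e^\eta G_a(x;W^*)$ whenever \eqref{near} holds.
\end{enumerate}
\end{definition}

\begin{lemma}\label{feat}
Let Assumptions \ref{a1} and \ref{a2} hold, and use either of the following families of features.
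\begin{enumerate}
\item[(F1)] Take a nonnegative partition of unity $(\psi_i)$ on $Z$ whose supports have sufficiently small diameter. Let $\phi_{i,a'}(x,a)=\psi_i(\zeta(x))\mathbf 1_{a=a'}$, and take any $p$ satisfying \eqref{pp}.
\item[(F2)] Take $\sigma_1,\sigma_2,\dots$ with dense span in $C(Z\times\A)$. For a sufficiently large $N_0$, scale $\sigma=(\sigma_1,\dots,\sigma_{N_0})$ so that $\|\sigma\|\le1$. For a sufficiently large $p$, let $\phi_\alpha(x,a)=\binom p\alpha^{1/2}\sigma(\zeta(x),a)^\alpha$, over multi-indices with $|\alpha|=p$.
\end{enumerate}
Then \eqref{pp} holds, and for every sufficiently large $R$ there is an admissible $W^*$ with
\begin{equation}\label{opt}
G(x;W^*)\le(1+\eps)^2V^*(x)\qquad(x\in\Omega).
\end{equation}
Its constant $\chi$ is that of Theorem \ref{t1}, and does not depend on the features, $p$ or $R$.
\end{lemma}
\begin{proof}
We construct $W^*$ such that
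\begin{equation}\label{rel}
e^{-\eta/3}G_a(x)\le G_a(x;W^*)\le e^{\eta/3}G_a(x).
\end{equation}
For (F1), let the supports be so small that $\ln h(\cdot,a)$ varies by at most $\eta/3$ on each. Pick $\zeta_i$ in the support of $\psi_i$, and put $W^*_{i,a}=h(\zeta_i,a)^{-p}$. Then $W^{*\top}\phi(x,a)$ is a convex combination of numbers within a factor $e^{p\eta/3}$ of $h(\zeta(x),a)^{-p}$.

For (F2), density gives $\theta\in\R^{N_0}$ with $\theta^\top\sigma$ within a factor $e^{\eta/3}$ of $1/h$. Put $W^*_\alpha=\binom p\alpha^{1/2}\theta^\alpha$. The multinomial theorem gives $W^{*\top}\phi=(\theta^\top\sigma)^p$ and $\|\phi\|=\|\sigma\|^p\le1$. Since $N\le(p+1)^{N_0}$, condition \eqref{pp} holds for all large $p$.

Thus \eqref{rel} holds in both cases. It bounds $W^{*\top}\phi$ away from zero, so (W1) holds for large $R$. Theorem \ref{t1}(a) gives \eqref{opt}, and (W2) follows from $(1+\eps)^2<2$. Finally, \eqref{bell} and two applications of \eqref{rel} give (W3).
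\end{proof}

\subsection{Off-policy weight update law}
Put
\[
\gamma=3^{1/p}e^\eta,\qquad M=\lfloor24N^2\ln(2R)\rfloor,\qquad\mu=\frac q{12\Lambda}.
\]
Choose a forgetting rate $\nu\in[0,\mu]$ and an initial dead zone radius $s_0\ge0$, and let $\lambda=e^{-\nu L}$. The basic choice is $\nu=\mu$ and $s_0=0$.

The controller stores a weight $\hat W$, a matrix $\Gamma$, a counter $N_c$, a dead zone radius $s$, and a proposed radius $s'$. Initially $s=s_0$ and
\begin{equation}\label{init}
\hat W=0,\qquad\Gamma=4R^2I,\qquad N_c=0,\qquad s'=\infty .
\end{equation}
A \emph{correction along} $Y\in\R^N$ is the following operation. If $N_c<M$, increase $N_c$ by one and, provided $Y\ne0$, set $b=\Gamma Y/\|Y\|_\Gamma$ and
\begin{equation}\label{law}
\hat W\leftarrow\hat W+\frac{4N-1}{8N(N+1)}\,b,\qquad
\Gamma\leftarrow\Big(1+\frac1{2N^2}\Big)\Big(\Gamma-\frac{bb^\top}{N+1}\Big).
\end{equation}
If instead $N_c=M$, perform a \emph{restart}: set $s\leftarrow s'$ and then restore \eqref{init}. A restart affects only the controller's memory, not the plant.

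At sample $k$, the controller executes four operations.
\begin{enumerate}
\item If $k\ge1$, multiply $s$ and $s'$ by $\lambda$.
\item While $\|x_k\|>s$ and one of the tests
\begin{align}
\hat W^\top\Phi_a(x_k)&\ge\|\Phi_a(x_k)\|_\Gamma/(4N)\qquad(a\in\A),\tag{T1}\\
\hat W^\top\Phi_\Sigma(x_k)&\ge(4\Lambda\|x_k\|^2)^{-p}\tag{T2}
\end{align}
fails, make a correction along the corresponding vector $\Phi_a(x_k)$ or $\Phi_\Sigma(x_k)$.
\item Suppose that $k\ge1$, sample $k-1$ was active, and operation 2 made no correction. Let $\hat S=S(x_k;\hat W)$ if $\|x_k\|>s$, and $\hat S=0$ otherwise. Test
\begin{equation}
c_{k-1}+\hat S\le\gamma\,G_{a_{k-1}}(x_{k-1};\hat W).\tag{T3}
\end{equation}
If this fails, set $s'\leftarrow\min\{s',2\lambda\|x_{k-1}\|\}$, make a correction along
\begin{equation}\label{Y}
Y=\Big(\frac{\hat S}{c_{k-1}+\hat S}\Big)^{p+1}\Phi_\Sigma(x_k)-\gamma^{-p}\Phi_{a_{k-1}}(x_{k-1}),
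\end{equation}
and repeat operation 2. The first term of \eqref{Y} is omitted when $\hat S=0$.
\item If $\|x_k\|>s$, call sample $k$ \emph{active} and choose $a_k\in\arg\max_a\hat W^\top\Phi_a(x_k)$. Otherwise choose $a_k=0$.
\end{enumerate}
Apart from evaluating features and powers, one pass through the tests takes $O(KN^2)$ arithmetic operations and one correction takes $O(N^2)$. No experience buffer is kept, and $f$, $g$, $\chi$ and $\bar d$ are never used.

For the analysis, call step $k$ \emph{regular} if $\chi d_k\le\|x_k\|$. Call a correction \emph{sound} unless it is caused by (T3) for an irregular step. The restarts divide the corrections into \emph{epochs}; a correction that performs a restart is the last one of its epoch. Define
\[
\mathcal E=\{W:(W-\hat W)^\top\Gamma^{-1}(W-\hat W)\le1\},\qquad
\mathcal B=\{W:\|W-W^*\|\le1/(2R)\}.
\]

\begin{theorem}\label{t2}
Let $W^*$ be admissible. The following statements hold as long as the samples lie in $\Omega$.
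\begin{enumerate}
\item[(a)] While all corrections of an epoch are sound, there are at most $M$ of them, and at each active sample
\begin{equation}\label{optimism}
S(x_k;\hat W)\le e^\eta G(x_k;W^*).
\end{equation}
\item[(b)] The operations at each sample terminate, and $\|\hat W\|\le M(2R)^7$ at all times.
\item[(c)] At the end of sample $k$,
\begin{equation}\label{sbar}
s\le\max\Big\{\lambda^ks_0,\ 2\chi\max_{i\le k}\lambda^{k-i}d_i\Big\}.
\end{equation}
\item[(d)] If $\nu=0$, only finitely many corrections occur.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sound corrections preserve $\mathcal B$.} We claim that a sound correction has $Y\ne0$ and
\begin{equation}\label{cut}
Y^\top(W-\hat W)\ge-\|Y\|_\Gamma/(4N)\qquad(W\in\mathcal B).
\end{equation}
Let $W\in\mathcal B$. By (W1), $W^\top\Phi_a/W^{*\top}\Phi_a\in[1/2,3/2]$, and therefore
\begin{equation}\label{ball}
(2/3)^{1/p}G_a(x;W^*)\le G_a(x;W)\le2^{1/p}G_a(x;W^*).
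\end{equation}
If (T1) fails, the claim follows from $W^\top\Phi_a(x_k)>0$. By \eqref{soft}, \eqref{ball} and (W2), the vector $W$ satisfies (T2). Hence a failure of (T2) gives $Y^\top(W-\hat W)>0$.

Suppose that (T3) fails for a regular step. Write $x=x_{k-1}$, $a=a_{k-1}$, $c=c_{k-1}$ and $x^+=x_k$. Lemma \ref{step} shows that \eqref{near} holds. By \eqref{soft}, \eqref{ball} and (W3),
\begin{equation}\label{valid}
c+S(x^+;W)\le2^{1/p}\big(c+G(x^+;W^*)\big)\le2^{1/p}e^\eta G_a(x;W^*)\le\gamma G_a(x;W).
\end{equation}
The function $z\mapsto(c+z^{-1/p})^{-p}$ has the decreasing derivative $(1+cz^{1/p})^{-p-1}$ on $z>0$. Consequently,
\[
\Theta(W)=\Big(c+\big(W^\top\Phi_\Sigma(x^+)\big)^{-1/p}\Big)^{-p}-\gamma^{-p}W^\top\Phi_a(x)
\]
is concave on the half-space $W^\top\Phi_\Sigma(x^+)>0$. If $\hat S>0$, this half-space contains both $\mathcal B$ and $\hat W$. If $\hat S=0$, use the affine function $\Theta(W)=c^{-p}-\gamma^{-p}W^\top\Phi_a(x)$ instead. In both cases $\nabla\Theta(\hat W)$ is the vector \eqref{Y}. The weight $\hat W$ has not changed since it passed (T1) at $x$, so the failed test means $\Theta(\hat W)<0$. Inequality \eqref{valid} gives $\Theta(W)\ge0$. Concavity yields $Y^\top(W-\hat W)>0$, which proves the claim.

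\emph{Effect of the update.} Choose affine coordinates $y$ in which $\mathcal E$ is the unit ball and the half-space in \eqref{cut} is $y_1\ge-\alpha$, where $\alpha=1/(4N)$. On their intersection,
\[
\|y\|^2+N^{-1}(y_1+\alpha)(y_1-1)\le1 .
\]
Completing the square with $y_c=(1-\alpha)/(2N+2)$ gives
\[
\frac{N+1}N(y_1-y_c)^2+\sum_{i\ge2}y_i^2\le1+\frac\alpha N+\frac{(1-\alpha)^2}{4N(N+1)}\le1+\frac1{2N^2}.
\]
The outer inequality describes exactly the ellipsoid produced by \eqref{law}. Thus $\Gamma$ stays positive definite, and its determinant is multiplied by
\[
\Big(1+\frac1{2N^2}\Big)^N\frac N{N+1}\le\exp\Big(\frac1{2N}-\frac2{2N+1}\Big)\le e^{-1/(6N)}.
\]

\emph{Proof of (a).} At the start of an epoch, $\mathcal B\subset\mathcal E$, and sound updates preserve this inclusion. After $j$ of them, comparison of volumes gives $(2R)^{-2N}\le(2R)^{2N}e^{-j/(6N)}$, so $j\le M$. An $(M+1)$st sound correction is impossible, because applying \eqref{law} to it would violate this bound.

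At an active sample, $W^*\in\mathcal E$ and (T1) imply, for every $a$,
\[
W^{*\top}\Phi_a(x_k)\le\hat W^\top\Phi_a(x_k)+\|\Phi_a(x_k)\|_\Gamma\le(4N+1)\hat W^\top\Phi_a(x_k).
\]
Hence $G(x_k;\hat W)\le(4N+1)^{1/p}G(x_k;W^*)$. Now \eqref{pp} and \eqref{soft} give \eqref{optimism}.

\emph{Proof of (b).} After a restart, the remaining corrections at the same sample come from (T1) and (T2). They are sound, so there are at most $M$ of them. This proves termination. An epoch has at most $M$ updates \eqref{law}, and each moves $\hat W$ by at most $\|\Gamma\|^{1/2}\le2Re^{M/(4N^2)}\le(2R)^7$.

\emph{Proof of (c).} By (a), an epoch that ends at sample $k$ contains a correction for an irregular step $i<k$. At the restart, therefore, $s'\le2\lambda^{k-i}\|x_i\|<2\chi\lambda^{k-i}d_i$. Between restarts, $s$ is multiplied by $\lambda$ at each sample.

\emph{Proof of (d).} If $\lambda=1$, then $s$ is constant within an epoch. Test (T3) is applied only to steps that start at active samples, so $s'>2s\ge0$ at every restart. Thus $s$ is positive after the first restart and at least doubles at each later one. By (c), $s\le\max\{s_0,2\chi\bar d\}$. There are therefore finitely many epochs, each with at most $M+1$ corrections.
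\end{proof}

Soundness does not depend on how $a_{k-1}$ was chosen, so the law is off-policy. Inequality \eqref{optimism} takes the place of excitation: the critic is kept from overestimating the cost although $W^*$ need not be identified. We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\eps\in(0,1/3]$. Choose $L$ and $J$ as at the start of Section 3.1, and then the features, $p$ and $R$ as in Lemma \ref{feat}. Put
\[
A=A_1^2e^{2\mu L}\sqrt{6\Lambda/(Lq)},\qquad C_1=2\chi A^{2M+3}.
\]
Suppose that the closed-loop state of \eqref{sys} stays in $\Omega$. This is guaranteed in either of two cases:
\begin{enumerate}
\item[(a)] $x(0)\in\Omega$, and $\Omega$ is invariant under the disturbance $d$ for all $\U$-valued inputs;
\item[(b)] $\Omega$ contains the closed ball about $0$ of radius $C_1(\|x(0)\|+s_0+\bar d)$.
\end{enumerate}
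Then the following statements hold.
\begin{enumerate}
\item[(i)] For all $t\ge0$, we have $\|\hat W\|\le M(2R)^7$ and
\begin{equation}\label{iss}
\|x(t)\|\le C_1\Big(e^{-\mu t}\|x(0)\|+e^{-\nu t}s_0+\esssup_{0\le\tau\le t}e^{-\nu(t-\tau)}\|d(\tau)\|\Big).
\end{equation}
\item[(ii)] If $\nu=0$, then $\hat W$ is constant after a finite time, and
\[
\limsup_{t\to\infty}\|x(t)\|\le A^2\max\{s_0,2\chi\bar d\}.
\]
This bound does not depend on the features, $p$ or $R$.
\item[(iii)] Suppose that $\chi d_k\le\max\{\|x_k\|,\lambda^ks_0\}$ for all $k$. This holds if $d=0$, and also if $\nu=0$ and $s_0\ge\chi\bar d$. Then at most $M$ corrections occur in total, and the last term of \eqref{iss} may be deleted. If no correction occurs at samples $k+1,\dots,l$, then
\begin{equation}\label{cost}
\int_{t_k}^{t_l}r\,dt\le(1+\eps)^5V^*(x_k)+(L\|Q\|+8\Lambda)A_1^2s_0^2\,(l-k).
\end{equation}
\item[(iv)] If $d=0$ and $s_0=0$, then at every sample $k$ from the last correction on,
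\[
\int_{t_k}^\infty r\,dt\le(1+\eps)^5V^*(x_k),\qquad
(1+\eps)^{-2}V^*(x_k)\le S(x_k;\hat W)\le(1+\eps)^3V^*(x_k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_k$ be $S(x_k;\hat W)$ at the end of sample $k$ if that sample is active, and zero otherwise. By (T2),
\begin{equation}\label{upper}
0\le S_k\le4\Lambda\|x_k\|^2 .
\end{equation}
Call step $k$ \emph{quiet} if no correction occurs at sample $k+1$.

\emph{Step 1: decrease on a quiet step.} Let sample $k$ be active and step $k$ quiet. Test (T3), the choice of $a_k$, \eqref{soft} and \eqref{pp} give
\[
c_k+S_{k+1}\le\gamma G(x_k;\hat W)\le\gamma K^{1/p}S_k\le e^{2\eta}S_k .
\]
By \eqref{eta} and \eqref{upper}, $(e^{2\eta}-1)S_k\le\eps c_k/(1+\eps)$. Therefore
\begin{equation}\label{dec}
c_k\le(1+\eps)(S_k-S_{k+1}).
\end{equation}
Since $c_k\ge Lq\|x_k\|^2$ and $4(1+\eps)\le6$, it follows that
\begin{equation}\label{geo}
Lq\|x_k\|^2\le(1+\eps)S_k,\qquad S_{k+1}\le\Big(1-\frac{Lq}{6\Lambda}\Big)S_k\le e^{-2\mu L}S_k .
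\end{equation}

\emph{Step 2: decay between corrections.} Let $(\bar s_k)$ be any sequence such that, with $s$ taken at the end of sample $k$,
\begin{equation}\label{env}
s\le\bar s_k,\qquad\chi d_k\le\max\{\|x_k\|,\bar s_k\},\qquad\bar s_{k+1}\ge\lambda\bar s_k .
\end{equation}
The right side of \eqref{sbar} is one such sequence. Call sample $k$ \emph{large} if $\|x_k\|>\bar s_k$. A large sample is active and starts a regular step. By Lemma \ref{step}, on every step $k$,
\begin{equation}\label{grow}
\|x(t)\|\le A_1\max\{\|x_k\|,\bar s_k\}.
\end{equation}

Suppose that samples $i,\dots,l$ are large and steps $i,\dots,l-1$ are quiet. For $i\le j<l$, inequalities \eqref{upper} and \eqref{geo} give
\[
\|x_j\|\le\sqrt{6\Lambda/(Lq)}\;e^{-\mu L(j-i)}\|x_i\| .
\]
At most two further applications of \eqref{grow} yield
\begin{equation}\label{stretch}
\|x_j\|\le Ae^{-\mu L(j-i)}\|x_i\|\qquad(i\le j\le l+1).
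\end{equation}

\emph{Step 3: the learning phase.} Assume only that $x_0,\dots,x_k\in\Omega$. Suppose that sample $k$ is large, and let $k_0$ be the least index such that $k_0,\dots,k$ are all large. All corrections at samples $k_0+1,\dots,k$ are sound. At most $M+1$ of them belong to the epoch in progress at the end of sample $k_0$. If a new epoch begins, Theorem \ref{t2}(a) shows that it has at most $M$ corrections up to sample $k$, and thus does not end. So at most $2M+1$ of the steps $k_0,\dots,k-1$ are not quiet. Applying \eqref{stretch} at most $2M+2$ times gives
\[
\|x_k\|\le A^{2M+2}e^{-\mu L(k-k_0)}\|x_{k_0}\| .
\]
If $k_0>0$, then $\|x_{k_0}\|\le A_1\bar s_{k_0-1}$ by \eqref{grow}. Moreover, $e^{-\mu L(k-k_0)}\bar s_{k_0-1}\le e^{\mu L}\bar s_k$, because $\lambda\ge e^{-\mu L}$. Using \eqref{grow} once more, we obtain on step $k$
\begin{equation}\label{pre}
\|x(t)\|\le A_1^2e^{\mu L}A^{2M+2}\big(e^{-\mu t}\|x(0)\|+\bar s_k\big).
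\end{equation}
If sample $k$ is not large, \eqref{pre} follows directly from \eqref{grow}.

Fix $t$ in step $k$. Setting $d=0$ after time $t$ does not change $x$ on $[0,t]$. For this truncated disturbance, the right side of \eqref{sbar} is at most
\[
2\chi e^{\mu L}\Big(e^{-\nu t}s_0+\esssup_{0\le\tau\le t}e^{-\nu(t-\tau)}\|d(\tau)\|\Big).
\]
Thus \eqref{pre} gives \eqref{iss} on step $k$. In case (b), this bound keeps the state in $\Omega$ throughout step $k$, and induction on $k$ shows that it never leaves $\Omega$. In case (a) the same is true by invariance. The weight bound is Theorem \ref{t2}(b). This proves (i).

\emph{Step 4: the ultimate bound.} Let $\nu=0$. The constant sequence $\bar s=\max\{s_0,2\chi\bar d\}$ satisfies \eqref{env}. By Theorem \ref{t2}(d), all sufficiently late steps are quiet. If all sufficiently late samples are large, \eqref{stretch} gives $x_k\to0$. Otherwise each late block of consecutive large samples starts at norm at most $A_1\bar s$, and remains below $AA_1\bar s$ by \eqref{stretch}. Now \eqref{grow} and $A_1^2\le A$ prove (ii).

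\emph{Step 5: the cost.} Assume the hypothesis of (iii). Until the first restart, $s=\lambda^ks_0$, so every step from an active sample is regular and every correction is sound. By Theorem \ref{t2}(a), there is no restart and there are at most $M$ corrections. The sequence $\bar s_k=\lambda^ks_0$ satisfies \eqref{env}, so \eqref{pre} gives \eqref{iss} without its last term.

Consider a quiet step $i$. If sample $i$ is active, Lemma \ref{step} and \eqref{dec} give
\begin{equation}\label{true}
\int_{t_i}^{t_{i+1}}r\,dt\le(1+\eps)^2(S_i-S_{i+1}).
\end{equation}
If it is inactive, then $S_i=0$, $u_i=0$, and $\|x(t)\|\le A_1s_0$ on the step. By \eqref{upper}, inequality \eqref{true} then holds with $(L\|Q\|+8\Lambda)A_1^2s_0^2$ added on the right. By \eqref{optimism} and \eqref{opt}, $S_k\le(1+\eps)^3V^*(x_k)$. Summing over $i=k,\dots,l-1$ proves \eqref{cost}.

If $d=0$ and $s_0=0$, let $l\to\infty$. The closed-loop input competes in the definition of $V^*(x_k)$, so
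\[
V^*(x_k)\le\int_{t_k}^\infty r\,dt\le(1+\eps)^2S_k\le(1+\eps)^5V^*(x_k).
\]
This proves (iv).
\end{proof}

In a single run, the last correction may come when the state is already close to the origin. The next statement shows that the cost guarantee also covers whole transients.

\begin{corollary}
In case (a) of Theorem \ref{main}, let $d=0$ and $s_0=0$. Run the plant repeatedly from arbitrary states in $\Omega$, for arbitrary numbers of steps. Keep the controller's memory between runs, process the final sample of each run, and skip (T3) at the first sample of each run. Then all but at most $M$ runs cost at most $(1+\eps)^5$ times the optimal cost $V^*$ of their initial state.
\end{corollary}
\begin{proof}
The proof of Theorem \ref{t2}(a) treats each correction separately, so there are at most $M$ corrections over all runs. Step 5 above applies to every run without a correction.
\end{proof}

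\begin{remark}
Since $\|u_k\|\le\sqrt mJ\|x_k\|$, the input also decays exponentially when $d=0$ and $s_0=0$. Together with Remark \ref{nec}, this gives an equivalence for plants satisfying Assumption \ref{a1} on an invariant $\Omega$. Some controller makes the undisturbed state and input decay exponentially, uniformly relative to $\|x(0)\|$, if and only if the model-free controller above does so for sufficiently large $\Lambda$ and sufficiently fine design parameters.
\end{remark}

\section{Examples}\label{s4}
The examples are analytical; no simulations are reported.

\subsection{An unstable oscillator with unknown control direction}
Let $\beta=2$, $Q=I$, $\Omega=\{\|x\|\le2\}$, and
\[
\dot x=\Big(\frac18-\|x\|^2\Big)x+\begin{bmatrix}x_2\\-x_1+\varsigma u\end{bmatrix}+d,\qquad\varsigma\in\{-1,1\}.
\]
Without control, the origin is unstable and is surrounded by a limit cycle. If $\bar d\le5$, the radial velocity on $\|x\|=2$ is at most $-31/4+2+5<0$. Hence $\Omega$ is invariant.

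To verify Assumption \ref{a2}, take $d=0$, $u=-\varsigma x_2$ and $P=\left[\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right]$, for which $\|P\|<4$. Then
\[
\tfrac d{dt}\,x^\top Px\le-2\|x\|^2+\tfrac14x^\top Px\le-\|x\|^2,\qquad r\le3\|x\|^2 .
\]
So $\Lambda=12$ is valid. Choose the design parameters fine enough for both values of $\varsigma$, with $s_0=0$ and $\nu=\mu=1/144$. One controller then achieves \eqref{iss} for both signs, every $x(0)\in\Omega$, and every measurable disturbance with $\bar d\le5$, matched or not. In particular, $x(t)\to0$ whenever $d(t)\to0$.

\subsection{The need for a condition on the region}
Under saturation, it is not enough that the initial state can be steered to the origin. Let $\beta=1$, $d=0$, $x(0)=(4,0)$, and
\[
\dot x_1=-x_1,\qquad\dot x_2=x_2+u+\varsigma b(x_1),\qquad\varsigma\in\{-1,1\}.
\]
Here $b$ is smooth, is supported in $(1,2)$, and satisfies $\int_0^\infty e^{-t}b(4e^{-t})\,dt=3/4$. For either sign, the linearization is stabilizable. Applying $u=-\varsigma$ on $[0,\ln4]$ and $u=0$ afterwards gives $x_2(t)=0$ for $t\ge\ln4$, so the state converges exponentially.

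Boundedness of $x_2$ requires $\int_0^\infty e^{-t}u\,dt=-3\varsigma/4$, and the two required values differ by $3/2$. The plants produce identical data until time $\ln2$, so a deterministic causal controller applies the same input to both until then. Later inputs can make the two integrals differ by at most $2\int_{\ln2}^\infty e^{-t}\,dt=1$. Every such controller therefore lets one of the two plants diverge. Some restriction on the operating region is thus unavoidable, although cases (a) and (b) of Theorem \ref{main} need not be the weakest possible.

\section{Conclusion}\label{s5}
Under Assumptions \ref{a1} and \ref{a2}, for trajectories in a compact region and sufficiently fine design parameters, the ultimate boundedness guarantee of IADP can be replaced by an exponential input-to-state bound that includes the learning phase. No rank condition on the data or on the input matrix is needed. Without disturbances, the state converges to the origin, the critic is corrected a bounded number of times, and the subsequent cost is nearly optimal. It remains open to bound the critic size in terms of the accuracy, to reduce the overshoot constant, and to retain the cost guarantee under persistent disturbances of unknown size.

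\end{document}
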